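# TrimSampling: Estimating the Optimal Hit Ratio of Parameter-sharing Edge Caching from a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge servers can hold many more AI models when they store shared parameter blocks only once. Such systems are evaluated on scaled-down libraries, yet removing models also removes sharing. In this paper, we ask how large a sample is needed to predict the optimal cache hit ratio of the full system. We fix the number of servers and an additive error below $1/10$, and let $\Gamma$ be a known bound on the number of distinct models that the servers can hold together. For tree libraries, which include those built by bottom-layer freezing or by attaching a LoRA adapter to a backbone, we show that $\Theta(\Gamma/\log\Gamma)$ independent requests are necessary and sufficient in the worst case. The upper bound has no further dependence on the library size, tree depth, block sizes, or capacities, although its constant is large. For arbitrary sharing, the answer is $\Theta(\Gamma)$, already with two shared blocks per model. Both lower bounds persist if the estimator knows all request probabilities and chooses which models to inspect. With this stronger access, a constant number of models suffices when only a fixed number of known blocks are shared.

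## I. Introduction

On-device inference relies on fast model downloading, which in turn requires caching models near users. Fine-tuned models often have most of their parameters in common. Qu et al. [1] exploit this in their TrimCaching framework, which maximizes the cache hit ratio while charging each server only once for a shared block.

Experiments with a full-scale library are expensive. For this reason, Qu et al. shrink the library and the storage capacities in proportion, expecting the observed behavior to carry over [1, Sec. VII-A]. An operator planning a deployment needs a quantitative version of this expectation, and sharing makes it delicate.

For example, take $I$ equally popular models in families of size $a$, where each family shares a unit backbone and all other blocks are negligible. A server of capacity about $I/a$ has hit ratio 1. Now keep a random $1/a^2$ fraction of the models and scale the capacity accordingly. Almost every remaining model has lost its siblings, so the optimal hit ratio falls to at most about $2/a$.

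A better estimator might correct for the missing siblings. This leads to our question: *how much of a parameter-sharing library must be seen to determine its optimal hit ratio?* For a fixed error and a fixed number of servers, our contributions are as follows.

1. We show that $O(\Gamma/\log\Gamma)$ independent requests suffice for every tree library, with unknown request probabilities and arbitrary latency requirements (Theorem 1). This is our main result. It covers all the library constructions in the experiments of [1].
2. We show that this order is optimal for every error below $1/2$, even with one server, known uniform popularity, and adaptive inspection of models (Theorem 2).
3. We show that arbitrary sharing requires $\Theta(\Gamma)$ samples for every error below $1/10$ (Theorem 3). Sharing both a bottom block and a top block is enough to eliminate the logarithmic saving.
4. In the special case of [1], with a fixed number of shared blocks, we show that $O(1)$ inspected models suffice if these blocks and the request probabilities are known (Proposition 3).

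Section II discusses earlier work. Sections III and IV set up the problem. Sections V, VI, and VII treat the special, tree, and general cases, and Section VIII concludes. Longer proofs appear in the appendices.

## II. Related Work

Placement with shared storage has been studied as an optimization problem on a fully known instance, for AI models in [1] and for virtual machines with tree-structured sharing in [2]. Scaled-down simulation is an established empirical method for caches without sharing [3]. For deduplicated storage, Harnik et al. [4] estimate the total deduplicated size from a sample, which involves no choice of what to store. Without sharing, the value of a knapsack instance can be approximated from a constant number of weighted samples [5]. Proposition 3 is a simple extension of that principle.

The closest theoretical results concern estimating the unseen. Valiant and Valiant [6] showed that $O(n/\log n)$ samples suffice for entropy, support size, and related symmetric properties of a distribution on $n$ points. The same saving is known for species extrapolation [7], for all additive Lipschitz properties [8], and for testing support size on unbounded domains [9]. Similar methods estimate the Wasserstein distance on a tree [10], which is a sum over edges. These results address symmetric properties or sums of local terms. The optimal hit ratio is neither. Whether a block is worth storing depends on optimal decisions at all deeper levels, and the sample misses most of the relevant models. To our knowledge, no $o(\Gamma)$ bound was known for tree libraries, even with one server.

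We borrow several tools. Our amortized size is a popularity-weighted form of the Shapley cost share on a tree [11]. We use sparse sampling for Markov decision processes [12] and the smoothed Good–Toulmin estimator [7]. Multiplying signed weights along a run follows quasi-probability simulation [13]. The new step is to express the placement value through adaptive queries whose lengths decay fast enough for all of them to be extrapolated together. The lower bounds adapt moment matching [6], [14] and the second-moment method for planted partitions [15]. For small errors, the order in Theorem 2 is the familiar one for counting distinct elements.

## III. Parameter-sharing Model Caching Framework

### A. Network Scenario

We use the model of [1]. There are $M$ servers, forming a set $\mathcal M$, with capacities $Q_m$. There are $I$ models. Model $i$ consists of a set $\mathcal J_i$ of blocks, and block $j$ has size $D'_j>0$.

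A *request* is a pair $z=(i,R)$, where $R\subseteq\mathcal M$ is the set of servers that can deliver model $i$ to the requesting user in time. The users' request probabilities and latency requirements induce a distribution $P$ on a finite set $\Omega$ of requests. We allow any such $P$.

The *popularity* of a model or block is the probability that a request needs it. We write $p_i$ for the popularity of model $i$ and discard models with $p_i=0$.

### B. Storage Constraints and Hit Ratio

A *placement* $S=(S_1,\dots,S_M)$ assigns a set of models to each server. Let $g(S_m)$ be the total size of $\bigcup_{i\in S_m}\mathcal J_i$. The placement is *feasible* if $g(S_m)\le Q_m$ for all $m$. Its hit ratio is
$$U(S)=P\{(i,R): i\in S_m\text{ for some }m\in R\},$$
and $U^*$ denotes the maximum over feasible placements.

Our reductions may create empty models and servers of capacity zero. We give such a server capacity 1 and delete it from $R$ in all requests for nonempty models. Every optimal placement stays optimal, with the same value. Hence we may always divide by $Q_m$.

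### C. Tree Libraries

**Definition 1.** A library is a *tree library* if its blocks form a rooted forest in which each model, listed from its bottom block onward, is a path starting at a root.

Bottom-layer freezing retains a prefix of an existing model and appends new blocks. It therefore produces a tree library after any number of stages. So does attaching a private adapter to a frozen backbone.

## IV. Cache Hit Ratio Estimation Problem

### A. Problem Formulation

The estimator is given the capacities and a number $\Gamma\ge2$ such that no feasible placement contains more than $\Gamma$ distinct models. Both $I$ and the parameter $\Gamma$ of [1, Thm. 4] are such bounds. An *$\epsilon$-estimator* outputs a number within $\epsilon$ of $U^*$ with probability at least $2/3$. We consider two forms of access.

- **Request sampling.** The estimator receives independent requests from an unknown $P$. Each comes with the ordered list of its model's block identifiers and sizes.
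- **Model inspection.** The estimator knows $P$. It chooses models adaptively and receives their lists.

Identifiers reveal only whether two blocks are equal. One inspection can simulate one request. Thus upper bounds for sampling, and lower bounds for inspection, hold for both forms of access. Throughout, asymptotic notation hides constants depending only on the accuracy parameters and $M$.

### B. Problem Mapping

We use two reductions. The first fixes the decisions on a set $\mathcal B$ of blocks. Choose subsets $\mathcal B_m\subseteq\mathcal B$ of total size at most $Q_m$. The *residual instance* deletes $\mathcal B$ from every model, reduces $Q_m$ by the size of $\mathcal B_m$, and replaces $R$ by
$$\{m\in R:\mathcal J_i\cap\mathcal B\subseteq\mathcal B_m\}.$$
A request of the original instance thus yields a request of the residual instance.

**Proposition 1.** *Call a placement compatible if, for every $m$, all $i\in S_m$ satisfy $\mathcal J_i\cap\mathcal B\subseteq\mathcal B_m$, and $\mathcal B_m$ together with the blocks of $S_m$ fits in $Q_m$. The residual optimum is the largest hit ratio of a compatible placement. In particular, it is at most $U^*$ and is attained with at most $\Gamma$ models.*

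*Proof.* In the residual instance, a copy of $i$ on $m$ with $\mathcal J_i\cap\mathcal B\not\subseteq\mathcal B_m$ serves no request and can be removed. For placements without such copies, residual feasibility is compatibility, and the two hit ratios agree. ∎

The second reduction replaces capacities by prices. For $\lambda\in\mathbb R_+^M$, write $|\lambda|=\sum_m\lambda_m$ and
$$\Phi(\lambda)=\max_S\Big\{U(S)-\sum_m\lambda_m\,g(S_m)/Q_m\Big\},$$
where $S$ need not be feasible. Let $1/\delta\ge2$ be an integer, and let $\Lambda=\{0,\delta,2\delta,\dots,1\}^M$.

**Proposition 2.** *If every block of a tree library has popularity at most $\alpha$, then*
$$U^*\le\min_{\lambda\in\Lambda}\{|\lambda|+\Phi(\lambda)\}\le U^*+M\alpha+M\delta .$$

*Proof.* See Appendix A. ∎

## V. Special Case: Few Shared Parameter Blocks

Under Assumption 1 of [1], a sample of constant size is enough.

**Proposition 3.** *Suppose at most $C$ blocks belong to more than one model, and their identifiers and sizes are given. There is an $\epsilon$-estimator whose number of inspections depends only on $\epsilon$, $M$, and $C$.*

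*Proof.* Take $\alpha,\delta\le\epsilon/(3M)$ and inspect the at most $1/\alpha$ models with $p_i>\alpha$. Let $\mathcal B$ consist of their blocks and the shared blocks. Let each $\mathcal B_m$ range over the unions of shared blocks and inspected models that fit in $Q_m$. This gives a bounded number of residual instances. Every feasible placement is compatible with one of them, so their largest optimum is $U^*$.

A residual instance has no sharing, and its blocks have popularity at most $\alpha$. Hence Proposition 2 applies. Moreover, $\Phi(\lambda)=\sum_ip_i\varphi_i(\lambda)$, where $\varphi_i(\lambda)\in[0,1]$ is known once $i$ is inspected. A bounded number of models drawn according to $(p_i)$ estimates all these averages within $\delta$ with probability $2/3$, by Hoeffding's inequality. ∎

## VI. The Tree Case: Bottom-layer Freezing and Adapters

The TrimSampling algorithm first removes popular blocks. It then describes each remaining instance by a random miniature of constant size. Building a miniature directly would take order $\Gamma$ requests, so the algorithm simulates its construction with signed weights.

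### A. Removing Popular Blocks

**Proposition 4.** *Fix $\alpha\in(0,1)$. From $O(1)$ requests to a tree library, one can list $O(1)$ residual instances, all tree libraries, such that with probability at least $5/6$ all their blocks have popularity at most $\alpha$ and their largest optimum lies in $[U^*-\alpha,U^*]$.*

*Proof.* See Appendix B. ∎

### B. A Miniature of Constant Size

Attach all roots to a point $o$. Regard block $j$ as a segment of length $D'_j$, excluding the endpoint nearer to $o$. A request $z$ then follows a path from $o$ to a point $e(z)$.

Let $A(x)$ be the set of requests whose paths contain $x$, and let $p(x)=P(A(x))$. Any two of these sets are nested or disjoint, and $A(o)=\Omega$. Define the *amortized size*
$$c(x)=\int_{[o,x]}\frac{dy}{p(y)}.$$
Let $T$ be a union of model paths together with $o$, and let $x_T(z)$ be the last point of the path of $z$ in $T$. Fubini's theorem gives
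$$\operatorname{length}(T)=\mathbb E_{z\sim P}\,c(x_T(z)).\tag{1}$$

We cut paths according to amortized size, which removes the dependence on the depth. Let $0=\theta_0<\dots<\theta_H$ be the distinct numbers $k\delta Q_m$, for $m\in\mathcal M$ and integers $0\le k\le\delta^{-2}$. Put $\Delta_h=\theta_{h+1}-\theta_h$, and define the constants
$$\bar H=M/\delta^2\ge H,\qquad \eta=\delta^2/\bar H,\qquad b=\lceil16/(\delta\eta)^2\rceil,$$
$$w=\lceil(2^M\bar H|\Lambda|/\delta)^2\rceil,\qquad s=\bar Hw^{\bar H},\qquad l_0=\lceil100bs/\delta\rceil .$$
The time horizon is
$$N=(\Gamma/\delta)\ln\big(\bar H(b+1)/\delta\big)=\Theta(\Gamma).$$

A *trace* is a rate-one Poisson process of independent requests. We use the time grid
$$t_l=N(l_0/l)^3\quad\text{for } l_0\le l\le l_1:=\lceil l_0(Nl_0)^{1/3}\rceil,\qquad t_{l_1+1}=0 .$$
It satisfies $t_{l_1}\le1/l_0$ and, for $l<l_1$,
$$t_l-t_{l+1}\le\min\{7t_{l+1}/l,\ 3l_0^3N/l^4\}.\tag{2}$$
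For a trace, let $\tau(y)$ be the first arrival time in $A(y)$, rounded up to the grid if it is at most $N$. This waiting time estimates $1/p(y)$.

**Steps.** A *step* at level $h$ from a point $x$ draws an *anchor* $z\sim P(\cdot\mid A(x))$ and $b$ independent traces. Let $\bar\tau$ be the average of their waiting times. The step follows the path of $z$ from $x$, with one of two outcomes.

- If $\int_{[x,x']}\bar\tau(y)\,dy=\Delta_h$ at some point $x'$ of the path, the step *moves* to $x'$.
- Otherwise it *ends* at $e(z)$ and reports the set $R$ of $z$.

In addition, the step is declared *lost* if its final point $y\ne o$ has $\tau(y)>N$ in some trace, or if an independent event of probability $e^{-Np(x)}$ occurs.

**The miniature.** Make $w$ independent steps from $o$ at level 0. Whenever a step at level $h<H-1$ moves to $x'$ and is not lost, make $w$ independent steps from $x'$ at level $h+1$. There are at most $s$ steps in total.

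For $\lambda\in\Lambda$ and a set $G\subseteq\mathcal M$ of active servers, put $\hat V_H=0$ and, at each node of the miniature,
$$\hat V_h(x,G)=\max_{G'\subseteq G}\Big\{\text{average payoff of its $w$ steps}-\Delta_h\sum_{m\in G'}\frac{\lambda_m}{Q_m}\Big\}.\tag{3}$$
A lost step has payoff 0. Any other step has payoff $\hat V_{h+1}(x',G')$ if it moves to $x'$, and $\mathbf 1\{R\cap G'\ne\emptyset\}$ if it ends. All these values lie in $[0,1]$, as does the output
$$Y=\min_{\lambda\in\Lambda}\{|\lambda|+\hat V_0(o,\mathcal M)\}.$$

**Proposition 5.** *Suppose every block of a tree library has popularity at most $\alpha$, and some optimal placement contains at most $\Gamma$ models. Then $|\mathbb EY-U^*|\le M\alpha+10M\delta$.*

*Proof.* See Appendix C. ∎

### C. Building the Miniature from Probes

A *probe* of a set $A$ with *length* $t$ returns the first request in $A$ in a fresh trace of duration $t$, or $\bot$ if there is none. It therefore returns $\bot$ with probability $e^{-tP(A)}$, and otherwise a draw from $P(\cdot\mid A)$. Put $\kappa=3l_0^3$.

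**Proposition 6.** *There is an adaptive probing procedure whose output lies in $[0,1]$ and is within total variation distance $\delta$ of $Y$, with the following properties.*

1. *Its probes occupy a fixed ordered list of $O(N^{1/3})$ slots. Each slot has a fixed length and is used at most once.*
2. *Each slot has an index $l\ge1$ and length at most $\max\{1,\kappa N/l^4\}$. At most $\kappa$ slots have the same index.*
3. *At most $s$ slots draw anchors. Every probed set has the form $A(x)$, and either equals $\Omega$ or contains an earlier anchor.*

*Proof.* See Appendix D. ∎

### D. Signed Simulation of Probes

The following estimate is due to Orlitsky, Suresh, and Wu [7, Sec. 5].

**Lemma 1.** *Let $r,\beta>0$, $L\sim\mathrm{Poi}(\beta)$, and $f(k)=(-r)^k\Pr(L\ge k)$. Then $f(0)=1$ and $|f|\le e^{\beta r}$. For $X\sim\mathrm{Poi}(\mu)$ with any $\mu\ge0$,*
$$|\mathbb Ef(X)-e^{-(1+r)\mu}|\le e^{-\beta}.$$

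*Proof.* We have $|f(k)|\le\mathbb E\max\{1,r\}^L\le e^{\beta r}$. With $y=r\mu$, Taylor's formula gives
$$e^{\mu}\,\mathbb Ef(X)=\mathbb E\sum_{k\le L}\frac{(-y)^k}{k!}=e^{-y}+\int_0^ye^{u-y}\,\mathbb E\frac{(-u)^L}{L!}\,du .$$
The last expectation is $e^{-\beta}J_0(2\sqrt{\beta u})$, and the Bessel function satisfies $|J_0|\le1$. ∎

Set
$$\beta_l=\ln(8\kappa l^2/\delta),\qquad c_0=\kappa^2\sum_{l\ge1}\frac{\beta_l+2}{l^2},\qquad n=\frac{16sc_0N}{\ln N}.$$
We make $\lceil N^{1/4}\rceil$ runs of the procedure in Proposition 6. A slot of index $l$ has one *common trace* of duration $n_l=n/l^2$, used by all runs. A probe of $A$ with length $t$ in this slot receives an answer and a weight as follows.

1. Draw a fresh *private trace* of duration $\min\{t,N^{1/3}\}$. If it has a request in $A$, return the first one. If it has none and $t\le N^{1/3}$, return $\bot$. The weight is 1.
2. Otherwise put $t'=t-N^{1/3}$. If $t'\le n_l$, answer the probe from the first $t'$ time units of the common trace, with weight 1.
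3. Otherwise let $X$ count the requests of the common trace in $A$. Take $f$ from Lemma 1 with $r=t'/n_l-1$ and $\beta=\beta_l$, and toss a fair coin. On heads, return $\bot$ with weight $2f(X)$. On tails, return the first of these requests with weight $2(1-f(X))$, or $\bot$ with weight 0 if $X=0$.

The *score* of a run is its output multiplied by all its weights.

**Proposition 7.** *The traces have total duration $O(N/\log N)$. The average score is within $3\delta$ of $\mathbb EY$ with probability $1-o(1)$ as $N\to\infty$, uniformly over all tree libraries, capacities, and request distributions.*

*Proof.* See Appendix E. ∎

### E. Analysis of the TrimSampling Algorithm

**Algorithm 1 (TrimSampling).**

1. Set $\alpha=\epsilon/(4M)$ and $\delta=1/\lceil26M/\epsilon\rceil$.
2. List the residual instances of Proposition 4.
3. For each of them, compute the average score of Section VI-D from fresh requests.
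4. Output the largest average score.

**Theorem 1.** *For fixed $\epsilon\in(0,1)$ and $M$, there is an $\epsilon$-estimator for tree libraries that uses $O(\Gamma/\log\Gamma)$ sampled requests. The constant depends only on $\epsilon$ and $M$.*

*Proof.* Since $\Gamma$ is only an upper bound, we may raise it to any constant depending on $\epsilon$ and $M$. Run Algorithm 1, forming traces by attaching artificial Poisson arrival times to sampled requests. Abort if the traces need more than twice their expected number of requests, allowing for all slots of all runs. This has probability $o(1)$.

On the event of Proposition 4, every residual instance satisfies the hypotheses of Proposition 5, by Proposition 1. Apply Proposition 7 to each of the $O(1)$ instances. With probability at least $5/6-o(1)\ge2/3$, the error is at most
$$\alpha+M\alpha+10M\delta+3\delta\le\epsilon.\qquad∎$$

**Theorem 2.** *For every $\epsilon<1/2$, an $\epsilon$-estimator for tree libraries needs $\Omega(\Gamma/\log\Gamma)$ inspections. This holds with $M=1$, $\Gamma=I$, uniform popularity, and two blocks per model.*

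*Proof.* See Appendix F. ∎

**Remark 1.** Theorem 1 estimates the value of a placement that the sample is too small to describe. If $I=\Gamma$ equally popular models all fit on one server, then $U^*=1$. However, caching only the sampled models gives a hit ratio of $O(1/\log\Gamma)$.

## VII. The General Case: Arbitrary Parameter Sharing

The tree structure is essential to Theorem 1. The saving disappears if models may combine a shared bottom block with a shared top block.

**Theorem 3.** *For arbitrary libraries, there is an $\epsilon$-estimator using $\lceil3\cdot2^M\Gamma/\epsilon^2\rceil$ sampled requests. Conversely, let $\epsilon<1/10$ and let $\Gamma=I$ be a sufficiently large multiple of 800. Then every $\epsilon$-estimator needs more than $\Gamma/3200$ inspections, even with $M=1$, uniform popularity, and at most two shared blocks per model.*

*Proof.* See Appendix G. ∎

Both bounds concern the number of samples and allow unlimited computation. The lower bound is therefore independent of the computational hardness discussed in [1].

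## VIII. Conclusions

We determined how far a parameter-sharing library can be scaled down by sampling before its optimal hit ratio can no longer be recovered. For a fixed small error and a fixed number of servers, tree libraries require $\Theta(\Gamma/\log\Gamma)$ samples and arbitrary libraries require $\Theta(\Gamma)$. With few known shared blocks and known popularity, a constant number of inspections suffices.

These are worst-case, asymptotic results, and they do not contradict the experiments of [1]. Our constant in Theorem 1 is exponential in a polynomial of $M/\epsilon$, so we do not claim that Algorithm 1 is practical. Whether this dependence can be made polynomial remains open.

## Appendix A: Proof of Proposition 2

For an optimal feasible placement, the total price is at most $|\lambda|$. This gives the first inequality.

For the second, cache the empty models everywhere and group the others by their first block. Each group has popularity at most $\alpha$, and both $U$ and $g$ are additive over groups.

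Consider the linear program that chooses a distribution over placements for each group and maximizes the expected hit ratio, subject to the $M$ constraints on expected storage. By duality, its value is
$$F=\min_{\lambda\ge0}\{|\lambda|+\Phi(\lambda)\}.$$
The program has one equality per group and $M$ further constraints. A basic optimal solution therefore randomizes in at most $M$ groups. Discarding these groups leaves a feasible placement, so $F\le U^*+M\alpha$.

Since $\Phi\ge0$ and $\Phi(0)\le1$, a minimizer lies in $[0,1]^M$. Rounding it up to $\Lambda$ does not increase $\Phi$ and adds at most $M\delta$ to $|\lambda|$. ∎

## Appendix B: Proof of Proposition 4

Let $\mathcal B$ consist of the blocks of $k_1=\lceil\alpha^{-1}\ln(12/\alpha)\rceil$ requests. It is closed under taking ancestors, so deleting it leaves a tree library. The blocks of popularity above $\alpha$ form a rooted subforest with at most $1/\alpha$ leaves. Hence $\mathcal B$ contains all of them, except with probability at most $e^{-\alpha k_1}/\alpha\le1/12$.

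Call $\mathcal J_i\cap\mathcal B$ the *stem* of a request for $i$. Draw $k_2=\lceil12Mk_1/\alpha\rceil$ further requests. Let each $\mathcal B_m$ range over the unions of their stems that fit in $Q_m$. This gives at most $2^{Mk_2}$ residual instances.

Fix an optimal placement, and let $\mathcal C_m$ be the set of blocks it stores on $m$. Take $\mathcal B_m$ to be the union of those of the $k_2$ stems that lie in $\mathcal C_m$. Removing from $S_m$ every model whose stem is not contained in $\mathcal B_m$ gives a compatible placement.

Every stem is a prefix of one of the first $k_1$ paths. Thus, among any $k_2+1$ stems, at most $k_1$ lie in $\mathcal C_m$ without being contained in another one that does. By symmetry, the stem of a fresh request lies in $\mathcal C_m$ but not in $\mathcal B_m$ with probability at most $k_1/(k_2+1)$. The expected loss of hit ratio is therefore at most $\alpha/12$. Markov's inequality and Proposition 1 finish the proof. ∎

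## Appendix C: Proof of Proposition 5

**1) Accuracy of a step.** Call a step at level $h$ *good* if it increases $c$ by at most $(1+\delta)\Delta_h$ and, in case it moves, by at least $(1-\delta)\Delta_h$. We show that, given $x$ and $z$, a step is good with probability at least $1-\eta$.

An unrounded waiting time $\tau^\circ(y)$ is exponential with mean and standard deviation $1/p(y)$. By (2), rounding adds at most $(7\tau^\circ(y)+1)/l_0$. Hence
$$\mathbb E\Big|\bar\tau(y)-\frac1{p(y)}\Big|\le\frac{b^{-1/2}+8/l_0}{p(y)}\le\frac{\delta\eta}{2p(y)}.$$

Let $y_\pm$ be the last point of $[x,e(z)]$ with $c(y_\pm)-c(x)\le(1\pm\delta)\Delta_h$. By Markov's inequality, except with probability at most $\eta$, both integrals $\int_{[x,y_\pm]}\bar\tau$ differ from $c(y_\pm)-c(x)$ by less than $\delta\Delta_h$. In that case, a move must pass $y_-$, and no step passes $y_+$. So the step is good.

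**2) Replacing averages by expectations.** Define $V_h$ by (3), with the expected payoff of one step in place of the average. Let
$$d_h=\sup_x\mathbb E\max_G|\hat V_h(x,G)-V_h(x,G)|.$$
Payoffs lie in $[0,1]$, and there are $2^M$ sets $G'$. Thus $d_h\le2^M/\sqrt w+d_{h+1}$, with $d_H=0$. Summing over levels and over $\Lambda$ gives
$$\mathbb E\Big|Y-\min_{\lambda\in\Lambda}\{|\lambda|+V_0(o,\mathcal M)\}\Big|\le\delta.\tag{4}$$

**3) A control problem.** By backward induction, $V_0(o,\mathcal M)$ is the optimal value of the following problem. A single sequence of steps starts at $x_0=o$. It stops when a step ends, a step is lost, or level $H$ is reached. Before step $h$, a controller may permanently deactivate servers, and then pays $\Delta_h\lambda_m/Q_m$ for each active server. It earns 1 if a step ends without being lost and $R$ contains an active server.

Given the traces, a step from $x$ moves to a possible destination $x'$ exactly when its anchor lies in $A(x')$. Whether this move is lost depends on the anchor only through $x'$. Conditionally on the move, the anchor thus has law $P(\cdot\mid A(x'))$. We may therefore use one request $z\sim P$ as the anchor of all steps without changing the law of the sequence.

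Let $\omega$ be the remaining randomness, consisting of $b$ traces and one uniform variable per level. The uniform variable decides the event of probability $e^{-Np(x)}$. Call a sequence good if all its steps are good. This fails with probability at most $H\eta\le\delta^2$. Let $\sigma_m$ be the sum of $\Delta_h$ over the steps in which $m$ is active, so that the payment is $\sum_m\lambda_m\sigma_m/Q_m$.

**4) From a controller to a placement.** Fix an optimal deterministic controller and fix $\omega$. The sequence now depends only on the requested model. Cache $i$ on $m$ if its sequence is good, has no lost step, and ends with $m$ active. Let $T_m$ be the union of $o$ and the cached paths. We claim that every request $z$ satisfies
$$c(x_{T_m}(z))\le(1+\delta)\sigma_m(z).$$

Suppose $y=x_{T_m}(z)\ne o$. Then $y$ lies on the path of a cached model $i'$. Let $h$ be the level of the first step of $i'$ that reaches or passes $y$. The two paths agree up to $y$, so the two sequences agree until the start of step $h$. Hence $m$ is active in step $h$ for $z$ as well, and $\sigma_m(z)\ge\theta_{h+1}$. Since the sequence of $i'$ is good, $c(y)\le(1+\delta)\theta_{h+1}$. This proves the claim.

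By (1), $g(S_m)\le(1+\delta)\mathbb E_z\sigma_m$. Every rewarded request with a good sequence is a hit. Averaging over $\omega$ gives
$$\Phi(\lambda)\ge\mathbb E[\text{reward}]-\delta^2-(1+\delta)\mathbb E[\text{payment}].$$
The expected payment is at most 1 because $V_0\ge0$. Therefore
$$V_0(o,\mathcal M)\le\Phi(\lambda)+2\delta.\tag{5}$$

**5) From a placement to a controller.** Take an optimal placement with at most $\Gamma$ models. Remove those with $p_i<\delta/\Gamma$, losing at most $\delta$. Let $T_m$ be the union of $o$ and the remaining paths on $m$. Keep $m$ active at level $h$ exactly when $x_h\in T_m$ and $\theta_h<Q_m/\delta$.

By the choice of thresholds, $\sigma_m\le Q_m/\delta$ always holds, and $\Delta_h\le\delta Q_m$ whenever $m$ is active. On a good sequence, $\theta_h\le c(x_h)/(1-\delta)$, and so
$$\sigma_m\le c(x_{T_m}(z))/(1-\delta)+\delta Q_m .$$
By (1),
$$\mathbb E\sigma_m/Q_m\le(1-\delta)^{-1}+\delta+\delta^2/\delta\le1+4\delta.$$

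A request that the placement serves from $m$ is rewarded unless one of three events occurs.

- Its sequence is not good. This has probability at most $\delta^2$.
- A step is lost. Since $p\ge\delta/\Gamma$ along its path, this has probability at most $H(b+1)e^{-N\delta/\Gamma}\le\delta$.
- We have $c(e(z))\ge(1-\delta)Q_m/\delta$. Since $e(z)=x_{T_m}(z)$, (1) and Markov's inequality bound the mass of such requests by $2\delta$ per server.

Indeed, if none occurs, every level reached has $\theta_h<Q_m/\delta\le\theta_H$, so the sequence ends with $m$ active. It follows that, for all $\lambda\in\Lambda$,
$$|\lambda|+V_0(o,\mathcal M)\ge U^*-3\delta-2M\delta-4M\delta\ge U^*-9M\delta.\tag{6}$$
Combining (4), (5), (6), and Proposition 2 proves the statement. ∎

## Appendix D: Proof of Proposition 6

A probe of $A(x)$ with length $N$ supplies both the anchor $z$ and the event of probability $e^{-Np(x)}$. If it returns $\bot$, the step is lost.

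Otherwise, it suffices to find, for each of the $b$ traces, the values $\tau(y)\le N$ along the path of $z$. Waiting times are nondecreasing along the path. These values therefore determine whether the step is lost and, if it is not, its outcome.

Process the windows $(t_{l+1},t_l]$ in chronological order. Maintain the first block $j$ of $z$ that no request returned in this scan contains, stopping when there is none. In each window, probe the set $A_j$ of requests containing $j$, using the window's length. If a request is returned, assign time $t_l$ to all blocks of $z$ that it newly covers.

Couple these probes with one trace. The scan is exact unless some window has two arrivals in $A_j$, where $j$ is the first block of $z$ that the trace has not covered before that window. For the first window, this has probability at most $t_{l_1}\le1/l_0$.

For a later window, let $q=P(A_j)$, with $q=0$ if all blocks are covered. If $q>u$, then the last block of $z$ with popularity above $u$ is still uncovered at time $t_{l+1}$. Thus $\Pr(q>u)\le e^{-ut_{l+1}}$, which gives $\mathbb Eq^2\le2/t_{l+1}^2$. By (2), two arrivals occur with probability at most
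$$\tfrac12(t_l-t_{l+1})^2\,\mathbb Eq^2\le49/l^2 .$$
Each scan therefore fails with probability at most $100/l_0$. Over at most $bs$ scans, the total is at most $\delta$.

List the potential steps in breadth-first order. Give each one an anchor slot of index 1, followed by the slots of its $b$ scans, where window $(t_{l+1},t_l]$ has index $l$. Property 1 follows from $l_1=O(N^{1/3})$. Property 2 follows from (2), $t_{l_1}\le1$, and $bs\le\kappa$. For Property 3, every set probed in a scan contains the current anchor, and every anchor probe below level 0 uses a set containing the parent's anchor. ∎

## Appendix E: Proof of Proposition 7

**1) Duration.** The common traces have total duration at most $\kappa n\sum_ll^{-2}\le2\kappa n$. The private traces have total duration $O(N^{1/4}N^{1/3}N^{1/3})=O(N^{11/12})$.

**2) Bias.** For one simulated probe, define the signed measure
$$\nu(a)=\mathbb E[\text{weight}\cdot\mathbf 1\{\text{answer}=a\}].$$
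If rule 3 cannot occur, this is exactly the law of a probe. Otherwise, the first request in $A$ has law $P(\cdot\mid A)$ given any positive count. Hence
$$\nu(\bot)=e^{-N^{1/3}P(A)}\,\mathbb Ef(X),\qquad \nu(z)=(1-\nu(\bot))P(z\mid A).$$
By Lemma 1, $\nu$ is within $\ell_1$ distance $2e^{-\beta_l}=\delta/(4\kappa l^2)$ of the true law. These errors sum to at most $\delta/2$ over all slots.

Within one run, different slots use independent traces, and each probed set depends only on earlier answers. The signed law of the answer sequence is therefore the product of these kernels. By induction over slots, its $\ell_1$ distance from the true law is at most
$$\prod_{\text{slots}}(1+2e^{-\beta_l})-1\le e^{\delta/2}-1\le\delta.$$
Together with Proposition 6, this puts the expected score within $2\delta$ of $\mathbb EY$.

**3) Size of the weights.** Under rule 3, we have $1<1+r\le\kappa N/(nl^2)$. The weight has absolute value at most $4e^{\beta_lr}\le e^{(\beta_l+2)(1+r)}$. Every score therefore has absolute value at most
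$$B=\exp(c_0N/n)=N^{1/(16s)}.\tag{7}$$

**4) Covariance of two runs.** Let run $2'$ be a copy of run 2 that uses independent common traces, so that it is independent of run 1. Say that a run *reads* $A$ when it applies rule 2 or 3 to $A$. A *collision* occurs if runs 1 and $2'$ read intersecting sets.

In each slot, form a hybrid trace. It agrees with the common trace of run 1 on the set that run 1 read there, and with the common trace of run $2'$ elsewhere. That set is chosen before the slot's common trace is examined, and Poisson arrivals in disjoint sets are independent. Thus, given everything run 1 has seen, the hybrid traces have the same law as the original common traces.

Using the hybrid traces for run 2, with the private traces and coins of run $2'$, gives the correct joint law of runs 1 and 2. Runs 2 and $2'$ then coincide unless there is a collision. The covariance of the two scores is consequently at most $2B^2\Pr(\text{collision})$ in absolute value.

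**5) Probability of a collision.** Call a set $A(x)$ *light* if its probability is at most $N^{-1/4}$. A set is read only after a private trace of duration $N^{1/3}$ misses it. Hence both runs read only light sets, except with probability $O(N^{1/3})e^{-N^{1/12}}$.

Two intersecting light sets lie in the same maximal light set. By Property 3, a collision then requires an anchor of run $2'$ to lie in one of at most $s$ maximal light sets, namely those containing an anchor of run 1.

Fix such a set $C$. For $0\le k\le s$, let $C_k$ be the largest set $A(x)\supseteq C$ of probability at most $N^{-k/(4s)}$. Then
$$\Omega=C_0\supseteq C_1\supseteq\dots\supseteq C_s=C.$$
If some anchor of run $2'$ lies in $C$, there is a first $k$ such that its $k$th anchor slot returns a request in $C_k$. All earlier anchors lie outside $C_{k-1}$.

Condition on such a history, and let $A$ be the set probed in that slot. It equals $\Omega$ or contains an earlier anchor. If it meets $C_k$, it must therefore equal $\Omega$ or strictly contain $C_{k-1}$. In either case, $P(A)\ge N^{-(k-1)/(4s)}$. The slot thus returns a request in $C_k$ with probability at most
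$$P(C_k)/P(A)\le N^{-1/(4s)}.$$
Summing over $k$ and $C$ gives
$$\Pr(\text{collision})\le s^2N^{-1/(4s)}+O(N^{1/3})e^{-N^{1/12}}.$$

By (7), the average score has variance at most
$$B^2N^{-1/4}+2B^2\Pr(\text{collision})=O(N^{-1/(8s)}).$$
Chebyshev's inequality finishes the proof. ∎

## Appendix F: Proof of Theorem 2

**1) Two measures with equal moments.** Fix an integer $a>21/(1-2\epsilon)$. Let $L=\lceil2\log_2I\rceil$ and $x_j=a+a^2j^2$ for $0\le j\le L$. Every polynomial $q$ of degree at most $L$ satisfies
$$q(0)=\sum_j\ell_jq(x_j),\qquad \ell_j=\prod_{k\ne j}\frac{k^2+1/a}{k^2-j^2}.$$
We have $\ell_0>0$. For $j\ge1$, the numerator is at most $e^{2/a}(L!)^2/(aj^2)$. The denominator has absolute value $(L-j)!(L+j)!/2\ge(L!)^2/2$. Thus $|\ell_j|\le4/(aj^2)$, and $\sum_{j\ge1}|\ell_j|\le7/a$.

Let $\mu_1$ put mass $\ell_j$ at each $x_j$ with $\ell_j>0$. Let $\mu_0$ put mass 1 at 0 and mass $|\ell_j|$ at each $x_j$ with $\ell_j<0$. These measures have equal moments of orders $0,\dots,L$, and their common total mass lies in $[1,2]$.

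**2) The libraries.** For $\mu\in\{\mu_0,\mu_1\}$, create independently, for each $x$, a $\mathrm{Poi}(2I\mu(x)/(x+1))$ number of families of $x+1$ models. Each family shares a backbone of size 1, and each model has a private block of size $1/I$.

The population size has mean in $[2I,4I]$ and variance $O(I\log^2I)$. It therefore lies in $[I,5I]$ with probability $1-o(1)$. Let the library be $I$ uniformly chosen members in random order, with random distinct block identifiers. If the population is too small, use any library. Requests are uniform with $R=\{1\}$, and the capacity is $Q=5I/a+1$.

Under $\mu_1$, with probability $1-o(1)$, there are at most $5I/a$ families, so $U^*=1$. Under $\mu_0$, the number of models with siblings has mean at most $14I/a$, and is at most $15I/a$ with probability $1-o(1)$. At most $Q$ other models fit, so $U^*\le21/a<1-2\epsilon$ for large $I$. An $\epsilon$-estimator thus identifies $\mu$ with probability at least $2/3-o(1)$.

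**3) Indistinguishability.** Mark each member of the population independently with probability $\rho=L/(4ex_L)=\Theta(1/\log I)$. For $t\ge1$, the numbers of families with exactly $t$ marked members are independent Poisson variables with means
$$\frac{2I\rho}{t}\sum_x\mu(x)\Pr\{\mathrm{Bin}(x,\rho)=t-1\}.$$
The sum is the coefficient of $u^{t-1}$ in
$$\sum_{r\ge0}\rho^r(u-1)^r\sum_x\mu(x)\binom xr .$$
The terms with $r\le L$ agree under $\mu_0$ and $\mu_1$. The two coefficient sequences therefore have $\ell_1$ distance at most
$$2\sum_{r>L}(2e\rho x_L/L)^r=2^{1-L}\le2/I^2.$$
The Poisson means differ by at most $4/I$ in total, which also bounds the total variation distance between the count vectors.

By the random ordering, an adaptive estimator sees the family pattern of a uniformly random sequence of distinct members of the population. If it makes at most $\rho I/2$ inspections, this pattern can be generated from the count vector by drawing marked members without replacement. The simulation fails only if the population is too small or too few members are marked, which has probability $o(1)$. The two views are therefore within total variation distance $o(1)$, a contradiction. ∎

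## Appendix G: Proof of Theorem 3

**Upper bound.** Let $\hat P$ be the empirical distribution of $n$ requests, and output the optimal hit ratio under $\hat P$. This depends only on the observed models.

A feasible placement serves at most $2^M\Gamma$ elements of $\Omega$. By the Cauchy–Schwarz inequality, its true and empirical hit ratios differ by at most $\sqrt{2^M\Gamma}\,\|\hat P-P\|_2$. Since $\mathbb E\|\hat P-P\|_2^2\le1/n$, Markov's inequality gives the claim.

**Lower bound.** Write $I=400d$, with $d$ even. There are $d$ bottom blocks and $d$ top blocks, all of size 1. Each model has one of each, together with a private block of size $1/(2I)$. Requests are uniform with $R=\{1\}$, and $Q=d+1/2$. A set of models thus fits exactly when it uses at most $d$ unit blocks. Consider two distributions over libraries.

- Each model chooses its pair of unit blocks independently and uniformly. A fixed set of $d$ unit blocks contains this pair with probability at most $1/4$. By Hoeffding's inequality, $U^*\le0.3$ except with probability at most $4^de^{-2d}=o(1)$.
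- Each side receives a hidden, uniformly random, balanced assignment $\sigma$ of signs. Each model independently chooses a uniform pair of equal signs. One sign class holds at least half of the models, so $U^*\ge0.5$.

Models are independent and identically distributed given $\sigma$, so adaptivity is irrelevant. For $n$ inspected pairs $(u_k,v_k)$, the likelihood ratio of the second distribution to the first is $\mathbb E_\sigma\prod_k(1+\sigma_{u_k}\sigma_{v_k})$. Hence
$$1+\chi^2=\mathbb E(1+\xi_1\xi_2)^n\le\mathbb Ee^{n\xi_1\xi_2}.$$
Here $\xi_1$ and $\xi_2$ are independent, each being the overlap $d^{-1}\sum_u\sigma_u\sigma'_u$ of two independent balanced assignments on one side.

Such an overlap is $2/d$ times a sum of $d/2$ signs drawn without replacement. The moment generating function of a sum drawn without replacement is at most that of the sum drawn with replacement [16, Thm. 4]. Thus $\mathbb Ee^{t\xi_k}\le e^{t^2/d}$ for all real $t$. With $\zeta$ an independent standard Gaussian variable and $n<d/2$,
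$$\mathbb Ee^{n\xi_1\xi_2}\le\mathbb Ee^{n^2\xi_2^2/d}=\mathbb Ee^{\zeta n\xi_2\sqrt{2/d}}\le\mathbb Ee^{2\zeta^2n^2/d^2}=(1-4n^2/d^2)^{-1/2}.$$

For $n\le d/8=I/3200$, we obtain $\chi^2<0.04$, so the total variation distance is below $0.1$. An $\epsilon$-estimator with $\epsilon<1/10$ would force this distance to be at least $1/3-o(1)$, a contradiction. ∎
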